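\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PPd}{\mathcal{P}^2(\R^d)}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\emp}{\operatorname{emp}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

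\title{What Large Networks Compute by Displacement Interpolation:\\
Collapse and the Convex Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the PaWBar algorithm of Cisneros-Velarde and Bullo, randomly selected
neighbors update their probability measures by displacement interpolation.
We ask what it returns when many agents hold slightly different copies of one
measure $\mu$ on $\R^d$. For $d=1$ the output stays close to $\mu$. For
$d\ge2$ we prove two results to the contrary. First, if each agent holds $N$
independent samples from an isotropic law, then the consensus collapses to a
Dirac mass as the number of agents grows. This happens for every $N$ and on
every regular graph, while the barycenter of the same data is close to $\mu$
for large $N$. Second, on long cycles and lines, the outputs that arbitrarily
small perturbations of $\mu$ can produce with probability tending to one are
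exactly the measures below $\mu$ in the convex order. The perturbations may
have smooth densities, which disproves the conjecture that the algorithm
computes barycenters of absolutely continuous measures.
\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
Cisneros-Velarde and Bullo~\cite{CB} introduced the PaWBar algorithm for fusing
probability measures over a network. At each step a random edge is selected,
and one or both of its endpoints move along the Wasserstein geodesic that joins
their measures. They show that the agents reach a Wasserstein
barycenter~\cite{AC} of the initial measures for compatible families of
densities, for point clouds on the line, and for point clouds in $\R^d$ that
are close enough to each other. They observe that the last hypothesis suits
noisy measurements of a single object, and they conjecture that the barycenter
is reached for all absolutely continuous inputs.

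Those results concern a fixed network, whereas the purpose of fusing
measurements is to benefit from having many of them. We therefore ask:
\begin{quote}
\emph{If every agent holds a slightly perturbed copy of the same measure $\mu$,
what does the algorithm return when the number of agents is large?}
\end{quote}
If all the inputs are within $\varepsilon$ of $\mu$, then all their barycenters
are within $2\varepsilon$ of $\mu$, however many inputs there are. We show that
the algorithm has no such property in dimension two or more, and we determine
what takes its place.

\paragraph*{Consensus in the Wasserstein space}
Bishop and Doucet~\cite{BD} analyzed consensus by local barycenters on the real
line. Jung and Jung~\cite{JJ} proved convergence of that deterministic protocol
for absolutely continuous measures on $\R^d$, without identifying the limit.
Pairwise gossip under an upper curvature bound is studied in~\cite{BJ}. The
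recent method of Qiao et al.~\cite{Q} has stationarity guarantees for the
barycenter problem, but its agents keep their original measures and average
labelled support points. Boissard, Le~Gouic and Loubes~\cite{BLL} pointed out
that iterated interpolation need not give the barycenter, so some discrepancy
is to be expected. To our knowledge, the output of such a protocol had not been
described as the network grows, outside the cases where it is a barycenter.

The closest geometric precedent is the work of Cavagnari, Savar\'e and
Sodini~\cite{CSS}; see also Parker~\cite{Pa}. They use the fact that a motion of
finitely many atoms is locally optimal while the atoms do not collide, and that
collisions can be avoided when $d\ge2$. They deduce that continuous
geodesically convex functionals are convex along all couplings. We rely on the
same fact, but we cannot choose the interpolations. They are dictated by the
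random edges, and collisions have to be avoided by all agents at all times.

\paragraph*{Averaging in large networks}
For real-valued opinions, large networks without dominant agents recover the
common mean of independent signals. This is the wisdom of crowds of Golub and
Jackson~\cite{GJ}, and Elboim, Peres and Peretz~\cite{EPP1,EPP2} give
quantitative versions for asynchronous dynamics. The scalar form of the
symmetric algorithm is the averaging process~\cite{AL}, whose scaling limit on
tori is the heat equation~\cite{Sau}. We prove below the estimates on the scalar
process that we need.

\paragraph*{Contributions}
Our first main result, Theorem~\ref{th:collapse}, concerns noise from ordinary
sampling. Let each of $n$ agents hold $N$ independent samples from an isotropic
law on $\R^d$, $d\ge2$, such as the standard Gaussian. For every fixed $N$, the
consensus tends to a Dirac mass as $n\to\infty$. This holds for both versions of
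the algorithm, uniformly over connected regular graphs of any degree, and at a
polynomial rate on the complete graph.

Our second main result, Theorem~\ref{th:realize}, concerns arbitrary small
perturbations. Let $d\ge2$, and let $\nu$ be any measure below $\mu$ in the
convex order. On long cycles and lines, the graphs for which~\cite{CB} treats
general measures, there are inputs arbitrarily close to $\mu$ whose consensus
is close to $\nu$ with probability tending to one. No other target is possible
on any graph. The proof superposes oscillations of increasing frequency, an
idea taken from convex integration~\cite{Nash1,MS}.

\paragraph*{Paper organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:results} states the
results, which are proved in Section~\ref{sec:proofs}.
Section~\ref{sec:opinion} interprets them for opinion dynamics, and
Section~\ref{sec:concl} lists what remains open.

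\section{Notation and preliminary concepts}
\label{sec:prelim}

The agents are the nodes $V=\{1,\dots,n\}$ of a graph $G=(V,E)$ without loops or
repeated edges. We write $|\cdot|$ for Euclidean norms, $e_i$ for the standard
basis of $\R^n$, and $\one$ for the vector of ones. For $f=(f_i)_{i\in V}$ with
entries in a Euclidean space, $\norm{f}^2=\sum_i|f_i|^2$,
$\norm{f}_1=\sum_i|f_i|$ and $\norm{f}_\infty=\max_i|f_i|$.

The space $\PPd$ of probability measures with finite second moment carries the
quadratic Wasserstein distance $W_2$. We use the following standard
facts~\cite{PZ}. The function $W_2^2$ is jointly convex under mixtures. The
empirical measure of $N$ independent samples from $\mu\in\PPd$ tends to $\mu$ in
mean square for $W_2$. A family whose second moments are uniformly integrable
is relatively compact.

A barycenter of $\mu_1,\dots,\mu_n$ with convex weights $\lambda_i$ is a
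minimizer $\bar\mu$ of $\sum_i\lambda_iW_2^2(\cdot,\mu_i)$. The triangle
inequality and minimality give, for every $\mu$,
\begin{equation}\label{eq:bar}
W_2^2(\bar\mu,\mu)\le4\sum_i\lambda_iW_2^2(\mu_i,\mu).
\end{equation}

We write $\nu\preceq\mu$, and say that $\nu$ is below $\mu$ in the \emph{convex
order}, if $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for all convex $\varphi$. It
suffices to test Lipschitz convex functions, so
$\C(\mu)=\{\nu\in\PPd:\nu\preceq\mu\}$ is closed. By Strassen's
theorem~\cite{St}, $\nu\preceq\mu$ if and only if there are random vectors
$Y\sim\nu$ and $Z\sim\mu$ with $\E[Z\mid Y]=Y$.

A \emph{configuration} is a list $\bx=(x_1,\dots,x_N)\in(\R^d)^N$, and
$\emp(\bx)=\frac1N\sum_p\delta_{x_p}$. The open set of configurations with
distinct points is $\Omega$. On the circle $\T=\R/\mathbb{Z}$, the heat
semigroup is $H_\tau X(s)=\E X(s+\sqrt\tau\,\xi)$, with $\xi$ standard normal,
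and $H_\infty X$ is the constant $\bar X=\int_\T X$. For continuous $X$, the set
\[
\K(X)=\{H_\tau X(s):\tau\in[0,\infty],\ s\in\T\}
\]
is compact. Numbered statements of~\cite{CB} refer to its arXiv version.

\section{The algorithm and its analysis in large networks}
\label{sec:results}

\subsection{The PaWBar algorithm}
\label{sub:alg}

\begin{definition}[PaWBar algorithm~\cite{CB}]
Agent $i$ starts from $\mu_i(0)=\mu_{i,0}\in\PPd$. Edges are drawn independently
from a fixed distribution that charges every edge. Suppose that the edge drawn
at time $t$ joins $i$ to $j$, and let $\gamma_t$ be an optimal plan from
$\mu_i(t)$ to $\mu_j(t)$.
\begin{enumerate}
\item In the \emph{directed} version, $G$ is a strongly connected digraph with
weights $a_{ij}\in(0,1)$, and $\mu_i(t+1)$ is the image of $\gamma_t$ under
$(x,y)\mapsto(1-a_{ij})x+a_{ij}y$.
\item In the \emph{symmetric} version, $G$ is undirected and connected, and both
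$\mu_i(t+1)$ and $\mu_j(t+1)$ are the image of $\gamma_t$ under
$(x,y)\mapsto(x+y)/2$.
\end{enumerate}
The other agents keep their measures.
\end{definition}

Ties between optimal plans are broken by a measurable rule. When all agents
hold configurations of $N$ points, we let them use the lexicographically first
optimal permutation, so that they keep holding such configurations. All we use
is that this choice depends only on the distances between the points.

The same edges drive the linear dynamics $f(t+1)=A(t)f(t)$, where
\[
A(t)=I_n+a_{ij}e_i(e_j-e_i)^\top
\qquad\text{or}\qquad
A(t)=I_n-\tfrac12(e_i-e_j)(e_i-e_j)^\top
\]
in the two versions. Put $\bar A=\E A(0)$ and $\Pi(t,s)=A(t-1)\cdots A(s)$.
Almost surely $\Pi(t,0)\to\one\lambda^\top$ for a convex vector $\lambda$, which
is uniform in the symmetric version~\cite[Proposition~3.3]{CB}.

The next proposition ensures that the output exists and gives the easy half of
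our characterization. Its proof adapts the use of convex test functions
in~\cite{JJ} to random edges.

\begin{proposition}[Consensus and the convex order]\label{prop:cons}
With probability one, all the $\mu_i(t)$ converge in $W_2$ to one measure
$\mu_\infty$, and $\mu_\infty\preceq\sum_i\lambda_i\mu_{i,0}$. If
$W_2(\mu_{i,0},\mu)\le\varepsilon$ for all $i$, then $\mu_\infty$ is within
$\varepsilon$ of $\C(\mu)$. If $d=1$, then
$W_2^2(\mu_\infty,\mu)\le\sum_i\lambda_iW_2^2(\mu_{i,0},\mu)$ for every $\mu$.
\end{proposition}

\begin{definition}[Balanced network]
Fix $\kappa\ge1$ and $a\in(0,1)$. A network is \emph{balanced} if edges are drawn
uniformly and all degrees lie in $[\Delta,\kappa\Delta]$ for some $\Delta$. In
the directed version we also require that $a_{ij}=a$ on every edge, and that at
each node the in-degree equals the out-degree.
\end{definition}

Connected regular graphs are balanced with $\kappa=1$, and lines with
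$\kappa=2$.

\subsection{Analysis of independent samples}
\label{sub:samples}

For $x\in\R^d$, $d\ge2$, let $z(x)\in\mathbb{C}$ be the complex number formed by
its first two coordinates. Set $q(\mu)=\int|z|^2d\mu$. We consider inputs
$\mu_{i,0}=\emp(\bx^i)$ with $N$ points each, under two assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The configurations $\bx^1,\dots,\bx^n$ are independent of each
other and of the edges, and $\E\int|z|^4d\mu_{i,0}\le m_4$ for all $i$.
\item\label{A2} The law of each $\bx^i$ is unchanged when all its points are
rotated by the same angle in the plane of the first two coordinates.
\end{enumerate}

\begin{theorem}[Collapse on balanced networks]\label{th:collapse}
Fix $N$, $m_4$, $\kappa$, $a$ and $\eta>0$. There are $n_0$ and $\varepsilon>0$
such that the following hold for both versions of the algorithm, on every
balanced network with $n\ge n_0$ agents.
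\begin{enumerate}
\item\label{it:c1} Under \ref{A1} and \ref{A2}, $\E\,q(\mu_\infty)\le\eta$.
\item\label{it:c2} The same bound holds under \ref{A1} alone, if the law of each
$\bx^i$ is within total variation distance $\varepsilon$ of a law satisfying
\ref{A2} and the moment bound in \ref{A1}.
\item\label{it:c3} On the complete graph or digraph, under \ref{A1} and \ref{A2},
$\E\,q(\mu_\infty)\le C\sqrt{m_4}\,n^{-c}$, where $C,c>0$ depend only on $N$ and
$a$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Fusion of empirical measures]\label{co:samples}
Let $d\ge2$, and let $\mu$ be rotation invariant with a finite fourth moment.
Let the $\mu_{i,0}$ be empirical measures of independent samples of size $N$
from $\mu$. For every $N$, along every sequence of balanced networks with
$n\to\infty$,
\[
\E\,W_2^2(\mu_\infty,\delta_0)\longrightarrow0 .
\]
In contrast, a barycenter $\bar\mu$ of the inputs, with equal weights or with
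the weights $\lambda$, satisfies
$\E\,W_2^2(\bar\mu,\mu)\le4\,\E\,W_2^2(\mu_{1,0},\mu)$. This bound does not
depend on $n$ and tends to zero as $N\to\infty$.
\end{corollary}

\begin{remark}[Discussion of the collapse]
\begin{enumerate}
\item Every interpolation between different measures destroys some variance.
Averaging brings distant agents to the same statistics, and by symmetry those
statistics are rotation invariant. The only rotation invariant measure on the
plane with at most $N$ atoms is $\delta_0$. The proof turns this conflict into
a lower bound on the variance destroyed.
\item Rare bad samples are not the cause. If the agents hold independently and
uniformly rotated regular $N$-gons inscribed in the unit circle, every input is
within $\pi/N$ of the uniform measure on the circle, and the theorem applies.
\item There is no conflict with~\cite[Theorem~3.4]{CB}, where the limit is a
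barycenter of the measures held at some later random time. In a large network,
almost all the variance is gone by that time.
\end{enumerate}
\end{remark}

\subsection{Analysis of general perturbations}
\label{sub:general}

In this subsection the network is a directed cycle with weight $a$, an
undirected cycle, or an undirected line, and edges are drawn uniformly.

\begin{theorem}[Realization of every measure below $\mu$]\label{th:realize}
Let $d\ge2$, $\mu\in\PPd$, $\nu\preceq\mu$ and $\varepsilon>0$. For each $n$
there are deterministic inputs $\mu_{1,0},\dots,\mu_{n,0}$ such that
\[
\max_{i\in V}W_2(\mu_{i,0},\mu)<\varepsilon
\qquad\text{and}\qquad
\lim_{n\to\infty}\Prob\big(W_2(\mu_\infty,\nu)<\varepsilon\big)=1 .
\]
The inputs can all be taken uniform on $N$ distinct points, with $N$ independent
of $n$. They can also all be taken to have smooth, compactly supported
densities. The result does not depend on the rule for breaking ties.
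\end{theorem}

Call $\nu$ \emph{attainable from $\mu$} if the displayed conclusion holds, with
suitable inputs, for every $\varepsilon>0$.

\begin{corollary}[Characterization of the attainable measures]\label{co:char}
The set of measures attainable from $\mu\in\PPd$ is $\{\mu\}$ if $d=1$, and
$\C(\mu)$ if $d\ge2$.
\end{corollary}

\begin{remark}[Consequences for barycenters]
By~\eqref{eq:bar}, every barycenter of the inputs in Theorem~\ref{th:realize},
with any weights, is within $2\varepsilon$ of $\mu$. Taking $\nu\ne\mu$,
$\varepsilon<W_2(\mu,\nu)/3$ and smooth inputs disproves
\cite[Conjecture~1]{CB} for both versions and every $d\ge2$. For example, inputs
arbitrarily close to $\mathcal N(0,I_2)$ can be made to yield, to any accuracy,
$\delta_0$, or $\mathcal N(0,I_2/2)$, or the uniform measure on
$\{(\pm\frac12,\pm\frac12)\}$. Point cloud inputs show that the closeness
threshold in~\cite[Theorem~3.4]{CB} cannot be a fixed fraction of the standard
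deviation of the inputs.
\end{remark}

\section{Proofs of results in Section~\ref{sec:results}}
\label{sec:proofs}

\subsection{Proofs of results in Subsection~\ref{sub:alg}, and a linear estimate}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
For convex $\varphi$, let $y_i(t)=\int\varphi\,d\mu_i(t)$. Then
$y(t+1)\le A(t)y(t)$ entrywise, and therefore
\begin{equation}\label{eq:cx}
\mu_i(t)\preceq\sum_k\Pi(t,0)_{ik}\,\mu_{k,0}.
\end{equation}
Testing with $(|x|-R)_+^2$ shows that the second moments of the $\mu_i(t)$ are
uniformly integrable.

Let $\varphi\ge0$ be convex with at most quadratic growth. The maximum
$y^*(t)=\max_iy_i(t)$ is nonincreasing. For each $i$, traverse a spanning tree
outward from $i$, using edges that point toward $i$ in the directed version.
This gives a sequence of $n-1$ edges whose matrix product has a positive $i$th
column. The sequence has positive probability, so for some $c>0$,
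\[
\E\,y^*(t+n-1)\le\E\,y^*(t)-c\,\E\big[y^*(t)-\min_iy_i(t)\big].
\]
Summing over $t$ shows that $y^*(t)-\min_iy_i(t)\to0$ almost surely. Thus all
the $y_i(t)$ have the same limit.

Apply this to $|x|^2$ and to the functions $\psi+C_\psi(1+|x|^2)$, where $\psi$
ranges over a countable uniformly dense subset of $C_c^\infty(\R^d)$ and
$C_\psi$ is large. Almost surely, all limit points of the relatively compact
sequences $(\mu_i(t))_t$ coincide. This proves convergence, and~\eqref{eq:cx}
passes to the limit.

If all inputs are within $\varepsilon$ of $\mu$, then so is their
$\lambda$-mixture. By Strassen's theorem and gluing, there are
$Y\sim\mu_\infty$, $Z$ and $Z'\sim\mu$ with $\E[Z\mid Y]=Y$ and
$\E|Z-Z'|^2\le\varepsilon^2$. The law of $\E[Z'\mid Y]$ lies in $\C(\mu)$ and is
within $\varepsilon$ of $\mu_\infty$. For $d=1$, the distance $W_2$ is the $L^2$
distance between quantile functions, and these evolve by $A(t)$. The last claim
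follows from convexity of the squared norm.
\end{proof}

On a balanced network, put $\beta=a(1-a)$ in the directed version and
$\beta=\frac12$ in the symmetric one. Define
\[
\Dir(f)=\frac1{|E|}\sum_{\text{edges }ij}|f_i-f_j|^2,
\qquad \rho(t)=\max_i\norm{\bar A^te_i}^2 .
\]
The following lemma serves both main theorems. It combines the energy identity
of the averaging process~\cite{AL} with Nash's method for heat kernel
bounds~\cite{Nash2}.

\begin{lemma}[Linear dynamics on a balanced network]\label{le:linear}
The matrix $\bar A$ is doubly stochastic and $\rho$ is nonincreasing. Let
$f(t)=\Pi(t,0)f$, where $f$ is deterministic. For every $T\ge1$,
\begin{gather}
\sum_{t\ge0}\E\,\Dir(f(t))\le\frac{\norm f^2}{\beta},\qquad
\sum_{t=1}^T\E\norm{f(t)-\bar A^tf}^2\le\frac{\norm f^2}{\beta}\sum_{t<T}\rho(t),
\label{eq:lin1}\\
\sum_{t<T}\rho(t)\le C\big(T/n+\sqrt{nT}\big),\label{eq:lin2}
\end{gather}
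where $C$ depends only on $\kappa$ and $a$.
\end{lemma}

\begin{proof}
A directed update changes $\norm f^2$ by
$a(|f_j|^2-|f_i|^2)-\beta|f_i-f_j|^2$. The first term averages to zero over the
edges, because in-degrees equal out-degrees. For the same reason
$\one^\top\bar A=\one^\top$. A symmetric update changes $\norm f^2$ by
$-\beta|f_i-f_j|^2$. In both versions,
\begin{equation}\label{eq:energy}
\norm{\bar Af}^2\le\E\norm{A(0)f}^2=\norm f^2-\beta\,\Dir(f).
\end{equation}
This gives the monotonicity of $\rho$ and the first bound in~\eqref{eq:lin1}.

Next,
$f(t)-\bar A^tf=\sum_{s<t}\bar A^{t-1-s}(A(s)-\bar A)f(s)$ is a sum of
martingale differences. Given the past, the term of index $s$ is the centered
version of $\bar A^{t-1-s}(A(s)-I_n)f(s)$. The vector $(A(s)-I_n)f(s)$ equals
$ae_i$ or $\frac12(e_i-e_j)$ times $f_j(s)-f_i(s)$. Hence
\[
\E\norm{f(t)-\bar A^tf}^2\le\sum_{s<t}\rho(t-1-s)\,\E\,\Dir(f(s)),
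\]
and summing over $t$ gives the second bound.

For~\eqref{eq:lin2}, let $f$ be a probability vector with maximum $m>2/n$,
attained at $i_0$. The set $S=\{f>m/2\}$ has at most $2/m<n$ elements. We claim
that the sum of $|f_i-f_j|^2$ over the edges is at least $\Delta m^3/40$. Ignore
the orientation of the edges.

If $|S|\le\Delta/2$, then $i_0$ has at least $\Delta/2$ neighbors outside $S$,
which contribute at least $\Delta m^2/8$. Otherwise, take a shortest path
$i_0,\dots,i_r$ to the complement of $S$. Those of the nodes
$i_0,i_3,i_6,\dots$ with index at most $r-2$ have disjoint neighborhoods
contained in $S$. Thus $(r-1)\Delta/3\le|S|$, and
$r\le5|S|/\Delta\le10/(m\Delta)$. The path contributes at least $(m/2)^2/r$,
which proves the claim.

Since $|E|\le\kappa\Delta n$ and $\norm f^2\le m$, we have
$\Dir(f)\ge\norm f^6/(40\kappa n)$ whenever $\norm f^2>2/n$. Put
$b_t=\norm{\bar A^te_i}^2$ and $c=\beta/(40\kappa)$. While $b_t>2/n$,
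inequality~\eqref{eq:energy} gives $b_{t+1}\le b_t-cb_t^3/n$, and so
$b_{t+1}^{-2}\ge b_t^{-2}+2c/n$. Therefore
$\rho(t)\le\max\{2/n,(1+2ct/n)^{-1/2}\}$, which implies~\eqref{eq:lin2}.
\end{proof}

\subsection{Proofs of results in Subsection~\ref{sub:samples}}

For $1\le k<2N$, define $h_k(z)=|z|^2e^{\mathrm ik\arg z}$, with $h_k(0)=0$.
These functions are homogeneous of degree two and smooth away from the origin,
so their gradients are Lipschitz. Hence there is $\Lambda=\Lambda(N)$ such that,
for $\alpha\in[0,1]$,
\begin{align}
|h_k((1-\alpha)z+\alpha z')-(1-\alpha)h_k(z)-\alpha h_k(z')|
&\le\Lambda\alpha(1-\alpha)|z-z'|^2,\label{eq:h1}\\
|h_k(z)-h_k(z')|&\le\Lambda(|z|+|z'|)\,|z-z'|.\label{eq:h2}
\end{align}
The next lemma is a classical power sum argument; see~\cite[Chapter~5]{Mo}.

\begin{lemma}[Few atoms cannot be isotropic]\label{le:fejer}
If $\mu$ has at most $N$ atoms and no other mass, then
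$q(\mu)\le\sqrt2\sum_{k=1}^{2N-1}\big|\int h_k(z)\,d\mu\big|$.
\end{lemma}

\begin{proof}
The integrals have the form $S_k=\sum_{p=1}^Nb_pe^{\mathrm ik\theta_p}$, with
$b_p\ge0$ and $S_0=q(\mu)$. The Fej\'er kernel
$F(\theta)=\sum_{|k|<2N}(1-\frac{|k|}{2N})e^{\mathrm ik\theta}$ is nonnegative,
and $F(0)=2N$. Therefore
\[
S_0^2+2\sum_{k=1}^{2N-1}|S_k|^2\ge\sum_{p,p'}b_pb_{p'}F(\theta_p-\theta_{p'})
\ge2N\sum_pb_p^2\ge2S_0^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:collapse}]
Define
\[
\begin{gathered}
q_i(t)=q(\mu_i(t)),\qquad Q(t)=\frac1n\sum_i\E\,q_i(t),\\
Y^k_i(t)=\int h_k(z)\,d\mu_i(t),\qquad D(t)=\int|z(x)-z(y)|^2d\gamma_t(x,y).
\end{gathered}
\]

\emph{Step 1: the loss of variance controls the nonlinearity.}
Expanding squares gives
\[
\sum_iq_i(t+1)=\sum_{i,j}A(t)_{ij}q_j(t)-\beta D(t).
\]
The matrix $A(t)$ is independent of the state at time $t$, and its mean is
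doubly stochastic. Thus
\begin{equation}\label{eq:Q}
Q(t+1)=Q(t)-\frac\beta n\,\E D(t).
\end{equation}
In particular $Q$ is nonincreasing, and Fatou's lemma gives
$\E\,q(\mu_\infty)\le Q(t)$ for every $t$.

By~\eqref{eq:h1}, $Y^k(s+1)=A(s)Y^k(s)+R^k(s)$ with
$\norm{R^k(s)}_1\le\Lambda\beta D(s)$. The nonnegative matrix $\Pi(t,s+1)$ is
independent of $R^k(s)$ and has a doubly stochastic mean. Consequently
$\E\norm{\Pi(t,s+1)R^k(s)}_1\le\E\norm{R^k(s)}_1$. Summing over $s$ and
using~\eqref{eq:Q}, we obtain for $t\ge t_0$
\begin{equation}\label{eq:duhamel}
\frac1n\E\norm{Y^k(t)-\Pi(t,t_0)Y^k(t_0)}_1\le\Lambda\big(Q(t_0)-Q(t)\big).
\end{equation}

\emph{Step 2: most pairs of agents are independent at early times.}
Call $u$ an \emph{ancestor} of $i$ at time $t$ if $\Pi(t,0)_{iu}>0$. Condition on
the edges. The configuration of $i$ is then a function of the initial
configurations of its ancestors, and this function commutes with rotations.
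By~\ref{A2}, $Y_i^k(t)$ has conditional mean zero. Agents without a common
ancestor are conditionally independent. By~\eqref{eq:cx} applied to $|z|^4$,
\begin{equation}\label{eq:m4}
\E\big[|Y^k_i(t)|^2\mid\text{edges}\big]\le\E\big[q_i(t)^2\mid\text{edges}\big]\le m_4 .
\end{equation}

Let $F_u(t)$ be the number of agents that have $u$ as an ancestor. In one step
it grows by at most one, and it does so with conditional probability at most
$2\kappa F_u(t)/n$. Hence $\E F_u(t+1)^2\le(1+6\kappa/n)\,\E F_u(t)^2$. Let
$\Gamma(t)$ be the expected number of ordered pairs of agents, equal or not,
with a common ancestor. Then
\begin{equation}\label{eq:Gamma}
\Gamma(t)\le\sum_u\E F_u(t)^2\le ne^{6\kappa t/n}.
\end{equation}
Since $|\langle\bar A^se_i,\bar A^se_j\rangle|\le\rho(s)$, expanding the square
yields
\begin{equation}\label{eq:decor}
\E\norm{\bar A^sY^k(t_0)}^2\le\rho(s)\,m_4\,\Gamma(t_0).
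\end{equation}

\emph{Step 3: proof of~\ref{it:c1}.}
Apply Lemma~\ref{le:linear} from time $t_0$, conditionally on $Y^k(t_0)$.
Together with \eqref{eq:m4}--\eqref{eq:decor}, it gives
\[
\frac1T\sum_{s=1}^T\frac1n\E\norm{\Pi(t_0+s,t_0)Y^k(t_0)}^2
\le Cm_4\,e^{6\kappa t_0/n}\Big(\frac1n+\sqrt{\frac nT}\Big).
\]
Now apply Lemma~\ref{le:fejer} to every agent at the times
$t_0+1,\dots,t_0+T$, and average. The monotonicity of $Q$,
estimate~\eqref{eq:duhamel} and the Cauchy--Schwarz inequality give
\[
Q(t_0+T)\le C_1\big(Q(t_0)-Q(t_0+T)\big)
+C_2\,e^{3\kappa t_0/n}\Big(\frac1n+\sqrt{\frac nT}\Big)^{1/2},
\]
where $C_1,C_2$ depend only on $N,m_4,\kappa,a$.

For integers $\tau\ge0$, let $Q^*(\tau)=\limsup_{n\to\infty}\sup Q(\tau n)$. The
supremum is over all balanced networks with $n$ agents and all inputs satisfying
\ref{A1} and~\ref{A2}. The function $Q^*$ is nonincreasing, is at most
$\sqrt{m_4}$, and satisfies
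\[
(1+C_1)\,Q^*(\tau_0+\tau)\le C_1Q^*(\tau_0)+C_2\,e^{3\kappa\tau_0}\tau^{-1/4}.
\]
Let $\tau\to\infty$, and then $\tau_0\to\infty$. The limit $Q^*(\infty)$ obeys
$(1+C_1)Q^*(\infty)\le C_1Q^*(\infty)$, so it is zero. We can thus fix $\tau$
and $n_0$ such that $Q(\tau n)\le\eta/2$ whenever $n\ge n_0$. This
proves~\ref{it:c1}.

\emph{Step 4: proof of~\ref{it:c2}.}
Couple each input, independently, with a rotation invariant one, so that they
differ with probability at most $\varepsilon$. Use the same edges in both
systems. An agent can have different states in the two systems at time $\tau n$
only if one of its ancestors had different inputs. Averaged over agents, this
has probability at most $\varepsilon e^{6\kappa\tau}$, by~\eqref{eq:Gamma}.
Neither~\eqref{eq:Q} nor~\eqref{eq:m4} uses~\ref{A2}. Hence, by Cauchy--Schwarz,
the perturbed system has
\[
\E\,q(\mu_\infty)\le\eta/2+(m_4\,\varepsilon\,e^{6\kappa\tau})^{1/2},
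\]
which is at most $\eta$ for small $\varepsilon$.

\emph{Step 5: proof of~\ref{it:c3}.}
Here we may take $\kappa=1$, and the pair $i,j$ drawn at time $t$ is uniform.
By~\eqref{eq:Gamma}, it has a common ancestor with probability at most
$2e^{6t/n}/n$. Condition on a sequence of edges for which it has none, write
$\E'$ for the conditional expectation, and omit the argument $t$. The variables
$Y_i^k$ and $Y_j^k$ are independent and centered. So both $\E'|Y_i^k|$ and
$\E'|Y_j^k|$ are at most $\E'|Y_i^k-Y_j^k|$. By~\eqref{eq:h2},
\[
|Y_i^k-Y_j^k|\le\Lambda\sqrt{2(q_i+q_j)D}.
\]
Lemma~\ref{le:fejer} and Cauchy--Schwarz now give
$\E'(q_i+q_j)\le C(N)\,\E'D$.

For all other sequences of edges, $\E'(q_i+q_j)\le2\sqrt{m_4}$.
Unconditionally, $\E(q_i+q_j)=2Q(t)$. Substituting in~\eqref{eq:Q}, we find
$c_1=c_1(N,a)\in(0,1)$ with
\[
Q(t+1)\le\Big(1-\frac{c_1}n\Big)Q(t)+\frac{c_1}n\cdot\frac{2\sqrt{m_4}\,e^{6t/n}}n .
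\]
Iterate up to $t_1=\lfloor n\log n/12\rfloor$. This gives
$Q(t_1)\le\sqrt{m_4}\,\big(e\,n^{-c_1/12}+2n^{-1/2}\big)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:samples}]
Apply Theorem~\ref{th:collapse}\ref{it:c1} to each coordinate plane and add the
bounds. The claim about barycenters follows from~\eqref{eq:bar}, because the
weights are independent of the samples.
\end{proof}

\subsection{Proofs of results in Subsection~\ref{sub:general}}

We need three lemmas. The first says that the algorithm acts linearly on
labelled points as long as neighbors are close and points stay apart. The second
says that the linear dynamics follows the heat equation. The third, which is the
main construction, produces a loop of configurations close to $\mu$ whose heat
flow has no collisions and ends close to $\nu$.

For $\zeta=\delta_0$, the first lemma is the local optimality of couplings
between discrete measures used in~\cite[Section~6.1]{CSS}.

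\begin{lemma}[Local linearity]\label{le:flat}
Let $\zeta$ be a probability measure supported in $\{|x|\le r\}$, $r>0$. Suppose
that the points of $\bx$ are at mutual distance at least $6r$, and that
$|\bx-\by|\le r$. Then the optimal plan from $\emp(\bx)*\zeta$ to
$\emp(\by)*\zeta$ is unique, and the displacement interpolation with parameter
$\alpha$ is $\emp((1-\alpha)\bx+\alpha\by)*\zeta$.
\end{lemma}

\begin{proof}
Put $v_p=y_p-x_p$. Points of the two supports can be written uniquely as
$x=x_p+b$ and $y=y_{p'}+b'$, with $|b|,|b'|\le r$. Define
$\phi(x)=|v_p|^2-2v_p\cdot b$ and $\psi(y)=2v_{p'}\cdot b'$. If $p=p'$, then
$|x-y|^2-\phi(x)-\psi(y)=|b-b'|^2$. If $p\ne p'$, then
$|x-y|^2\ge9r^2>5r^2\ge\phi(x)+\psi(y)$. The integral of $\phi(x)+\psi(y)$ is
the same for all plans. So the only optimal plan is the one concentrated on
$\{p=p',\,b=b'\}$.
\end{proof}

Place agent $i$ at the point $s_i=i/n$ of $\T$ on a cycle, and at
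$s_i=(2i-1)/(4n)$ on a line.

\begin{lemma}[Uniform approximation by the heat flow]\label{le:hydro}
Let $X$ be an even Lipschitz map from $\T$ to a Euclidean space. Let
$x_i(0)=X(s_i)$ and $x(t)=\Pi(t,0)x(0)$. For every $r>0$, the following hold
simultaneously with probability tending to one as $n\to\infty$:
\begin{enumerate}
\item $x_i(t)$ is within $r$ of $\K(X)$ for all $i$ and all $t\ge0$;
\item $|x_i(t)-x_j(t)|\le r$ for all edges $ij$ and all $t\ge0$;
\item $|x_i(t)-\bar X|\le r$ for all $i$ and all large $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $n$.

\emph{Step 1: the mean.}
Let $S_t$ be a random walk on $\R$, started at $0$, with the following nonzero
steps:
\begin{itemize}
\item $1/n$ with probability $a/n$, for the directed cycle;
\item $\pm1/n$ with probability $1/(2n)$ each, for the undirected cycle;
\item $\pm1/(2n)$ with probability $1/(2(n-1))$ each, for the line.
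\end{itemize}
The variance of a step lies between two positive multiples of $n^{-3}$. We have
\begin{equation}\label{eq:walk}
\sum_k(\bar A^t)_{ik}F(s_k)=\E F(s_i+S_t)
\end{equation}
for every function $F$ on $\T$ in the case of cycles. On the line it holds for
every even $F$, since $s_0=-s_1$ and $s_{n+1}=-s_n$ in $\T$.

Set $X_t(s)=\E X(s+S_t)$. This map has the same Lipschitz bound as $X$, is even
in the case of the line, and satisfies $(\bar A^tx(0))_i=X_t(s_i)$. Let
$t_*=Tn^3$. Fix the integer $T$ so large that, for every $n$,
$|H_\tau X-\bar X|\le r/4$ at $\tau=\operatorname{Var}S_{t_*}$. Then
\begin{equation}\label{eq:clt}
\max_{t\le t_*}\max_{s\in\T}\big|X_t(s)-H_{\operatorname{Var}S_t}X(s+\E S_t)\big|
\longrightarrow0 .
\end{equation}
Indeed, given $t_n\le t_*$ and $s^{(n)}\in\T$, pass to a subsequence along which
$\operatorname{Var}S_{t_n}$ converges and $s^{(n)}+\E S_{t_n}$ converges in $\T$.
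The steps are at most $1/n$, so Lindeberg's theorem applies, with a possibly
degenerate limit.

\emph{Step 2: fluctuations at selected times.}
Let $w(t)=x(t)-\bar A^tx(0)$, and write $\norm{\nabla w}^2=|E|\,\Dir(w)$. Since
$\norm{x(0)}^2\le Cn$, Lemma~\ref{le:linear} gives
\[
\sum_{t\le t_*}\E\norm{w(t)}^2\le Cn^3,\qquad
\sum_{t\le t_*}\E\norm{\nabla w(t)}^2\le Cn^2 .
\]
The second bound also uses $\norm{\nabla\bar A^tx(0)}^2\le C/n$, which follows
from the Lipschitz bound on $X_t$. On a cycle or a line,
$\norm w_\infty^2\le\norm w^2/n+2\norm w\,\norm{\nabla w}$. Therefore
\[
\sum_{t\le t_*}\E\norm{w(t)}_\infty^2\le Cn^{5/2}.
\]
Cut $\{0,\dots,t_*\}$ into consecutive blocks of length
$b=\lceil n^{11/4}\rceil$ and a shorter remainder. In each full block choose a
time that minimizes $\E\norm{w(t)}_\infty^2$, choosing $0$ in the first block.
The resulting deterministic set $\mathcal T$ satisfies
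\begin{equation}\label{eq:check}
\E\max_{t'\in\mathcal T}\norm{w(t')}_\infty^2\le Cn^{5/2}/b\le Cn^{-1/4}.
\end{equation}

\emph{Step 3: fluctuations at all times.}
For $t\le t_*$, choose $t'\in\mathcal T$ with $0\le t-t'\le2b$. Since
$x(t)=\Pi(t,t')x(t')$,
\[
|w_i(t)|\le\norm{w(t')}_\infty+Z_{i,t},\qquad
Z_{i,t}=\sum_k\Pi(t,t')_{ik}\,|X_{t'}(s_k)-X_t(s_i)| .
\]
Write $S=S_{t-t'}$, and note that $X_t(s_i)=\E X_{t'}(s_i+S)$. Jensen's
inequality,~\eqref{eq:walk} and the Lipschitz bound give
\[
\E Z_{i,t}^{40}\le\E|X_{t'}(s_i+S)-X_t(s_i)|^{40}\le C\,\E|S-\E S|^{40}.
\]
Rosenthal's inequality~\cite{Ro} bounds the $p$th moment of a sum of independent
centered variables, $p\ge2$, by
$C_p[(\sum\E\xi_l^2)^{p/2}+\sum\E|\xi_l|^p]$. So the last expression is at most
$C((bn^{-3})^{20}+bn^{-40})\le Cn^{-5}$. There are at most $Cn^4$ pairs $(i,t)$.
Together with~\eqref{eq:check}, this shows that
$\max_{t\le t_*}\norm{w(t)}_\infty\to0$ in probability.

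By~\eqref{eq:clt} and the Lipschitz bound, statements (i) and (ii) now hold up
to time $t_*$ with probability tending to one. Moreover, all the $x_i(t_*)$ then
lie in the ball of radius $r/2$ around $\bar X\in\K(X)$. Later values are convex
combinations of these, so they stay in that ball. This completes (i)--(iii).
\end{proof}

\begin{lemma}[A loop whose heat flow has no collisions]\label{le:loop}
Let $d\ge2$, $\nu\preceq\mu$ and $\varepsilon\in(0,1)$. There are $N$ and an even
Lipschitz map $X:\T\to(\R^d)^N$ such that
\[
W_2(\emp(X(s)),\mu)<\varepsilon\ \text{ for all }s,\qquad
W_2(\emp(\bar X),\nu)<\varepsilon,\qquad \K(X)\subset\Omega .
\]
\end{lemma}

\begin{proof}
We approximate a martingale from $\nu$ to $\mu$ by finitely many binary splits.
Each split is realized by making points oscillate along parallel lines. A point
whose line is obstructed is held still, and we show that this affects few
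points. Finally, the splits are run at widely separated frequencies.

\emph{Step 1: a binary forest.}
Take $(Y,Z)$ from Strassen's theorem. Let $Y_1,\dots,Y_B$ be independent copies
of $Y$. Given these, draw independent vectors $Z_{b,\omega}$, for
$\omega\in\{\pm1\}^m$, from the law of $Z$ given $Y=Y_b$. For each $\omega$, the
family $(Z_{b,\omega})_b$ is an independent sample from $\mu$. Also
\[
\E\Big|2^{-m}\sum_\omega Z_{b,\omega}-Y_b\Big|^2\le2^{-m}\,\E|Z|^2 .
\]
Thus, for large $B$ and $m\ge1$, some realization has two properties. The
empirical measure of all the $Z_{b,\omega}$ is within $\varepsilon/4$ of $\mu$,
and that of the $B$ averages over $\omega$ is within $\varepsilon/4$ of $\nu$.
Fix such a realization.

Regard the words $u=(b;\omega_1,\dots,\omega_l)$, $0\le l\le m$, as the nodes of
depth $l$ in a forest of $B$ binary trees. Let $y(u)$ be the average of the
$Z_{b,\omega}$ over the leaves at or below $u$. List the internal nodes as
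$u_1,\dots,u_K$ in order of nondecreasing depth. Let $l_k-1$ be the depth of
$u_k$. Its two children, with last letter $\pm1$, have positions
$y(u_k)\pm v_k$ for some $v_k\in\R^d$. Choose a nonzero linear form $\ell_k$ with
$\ell_k(v_k)=0$. \emph{This is the only place where $d\ge2$ is used.}

\emph{Step 2: routing labels through the forest.}
Let $M\ge4$ be a large even integer, to be chosen in Step~4. The forest, and in
particular $K$, does not depend on $M$. The points will be labelled by
\[
p=(p_0,p_1,\dots,p_m)\in\{1,\dots,B\}\times(\mathbb Z/M\mathbb Z)^m,
\]
so that $N=BM^m$. Define $\psi$ on $\T$ by $\psi(s)=\max\{-1,\min\{1,2Ms\}\}$ for
$|s|\le\frac14$, and by $\psi(s+\frac12)=-\psi(s)$. Set
\[
g_{k,p}(s)=\psi\big(2|s|+p_{l_k}/M\big),\qquad |s|\le\tfrac12 .
\]
This is an even Lipschitz function on $\T$, with mean zero and values in
$[-1,1]$. For fixed $s$, each of the values $+1$ and $-1$ is taken for at least
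$M/2-1$, and at most $M/2$, of the $M$ values of $p_{l_k}$.

Let $\theta=(\theta_1,\dots,\theta_K)\in\T^K$. Write
$u_k=(b;\omega_1,\dots,\omega_{l_k-1})$, and let $u_{k_l}$ be its ancestor of
depth $l-1$, for $1\le l<l_k$. Define
\[
\sigma_{k,p}=\mathbf 1_{\{p_0=b\}}\prod_{l<l_k}
\big(\omega_l\,g_{k_l,p}(\theta_{k_l})\big)_+\in[0,1].
\]
This depends only on $\theta_1,\dots,\theta_{k-1}$.

Say that $p$ is \emph{routed} to the leaf $(b;\omega)$ if $p_0=b$ and
$g_{k,p}(\theta_k)=\omega_{l_k}$ for each of the $m$ ancestors $u_k$ of that
leaf. A label is routed to at most one leaf. The $m$ conditions involve
different coordinates of $p$, so each leaf receives between $(M/2-1)^m$ and
$(M/2)^m$ labels. Hence, for \emph{every} $\theta$, at most $2mN/M$ labels are not
routed. For a routed label, $\sigma_{k,p}$ equals $1$ if $u_k$ is an ancestor of
its leaf, and $0$ otherwise.

\emph{Step 3: moving the points without collisions.}
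Choose generic offsets $\xi_p\in\R^d$ with $|\xi_p|\le\varepsilon/4$. For some
$\eta>0$ they satisfy
\begin{equation}\label{eq:offset}
\big|\ell_k\big(y(u)+\xi_p-y(u')-\xi_{p'}\big)\big|\ge2\eta
\quad\text{for all }k,\text{ all nodes }u,u',\text{ and all }p\ne p'.
\end{equation}
Let $\Phi^0_p=y(p_0)+\xi_p$, where $p_0$ is viewed as a root. For
$k=1,\dots,K$, define
\begin{align*}
c_{k,p}&=\min\Big\{1,\ \eta^{-1}\min_{p'\ne p}
\big|\ell_k(\Phi^{k-1}_p-\Phi^{k-1}_{p'})\big|\Big\},\\
\Phi^k_p&=\Phi^{k-1}_p+c_{k,p}\,\sigma_{k,p}\,g_{k,p}(\theta_k)\,v_k .
\end{align*}
The configuration $\Phi^k$ is a Lipschitz function of
$(\theta_1,\dots,\theta_k)$, even in each variable. We claim that
\begin{equation}\label{eq:free}
\big(\Phi^{k-1}_p+c_{k,p}\,t_p\,v_k\big)_p\in\Omega
\qquad\text{for all real numbers }t_p .
\end{equation}
By~\eqref{eq:offset}, $\Phi^0\in\Omega$. Suppose that $\Phi^{k-1}\in\Omega$. Two
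of its points with different values of $\ell_k$ keep those values. Two points
with the same value both have $c_{k,p}=0$, so neither moves. This
proves~\eqref{eq:free} and $\Phi^k\in\Omega$, and the claim follows by induction.

\emph{Step 4: almost all points reach their leaves.}
Fix $\theta$. The \emph{intended position} of a routed label $p$ after stage $k$
is $y(u)+\xi_p$. Here $u$ is the first node on the path from its root to its
leaf that is not among $u_1,\dots,u_k$. Call $p$ \emph{good} after stage $k$ if it
is routed and has been at its intended position after each of the stages
$0,\dots,k$. Call it \emph{bad} otherwise.

A label that is good after stage $k-1$ remains good if $c_{k,p}=1$.
By~\eqref{eq:offset}, the values of $\ell_k$ at the good labels are
$2\eta$-separated. So a good label has $c_{k,p}<1$ only if its value is at
distance less than $\eta$ from that of a bad label. One bad label can do this to
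at most one good label. The number of bad labels therefore at most doubles at
each stage, and the final fraction of bad labels is at most $2^{K+1}m/M$.

All the points, and all the $y(u)$, lie in the ball of radius
$R=1+\max_u|y(u)|+\sum_k|v_k|$, which does not depend on $M$. Match each good
label with its leaf, and use the bad labels to fill every leaf up to $(M/2)^m$
labels. This gives
\[
W_2(\emp(\Phi^K(\theta)),\mu)\le\frac\varepsilon2+2R\,(2^{K+1}m/M)^{1/2}
\qquad\text{for all }\theta\in\T^K .
\]
Fix $M$ so that the right side is less than $\varepsilon$. Note also that
$W_2(\emp(\Phi^0),\nu)\le\varepsilon/2$.

\emph{Step 5: separating the frequencies.}
Let $X^0=\Phi^0$, and let $X^k(s)=\Phi^k(L_1s,\dots,L_ks)$ for positive integers
$L_k$. We choose these inductively so that
\begin{equation}\label{eq:induct}
\K(X^k)\subset\Omega,\qquad|\bar X^k-\bar X^{k-1}|\le\varepsilon/(4K).
\end{equation}
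Suppose that $L_1,\dots,L_{k-1}$ have been chosen. Then
\[
X^k_p(s)=X^{k-1}_p(s)+\alpha_p(s)\,g_{k,p}(L_ks)\,v_k ,
\]
where $\alpha_p$ is $c_{k,p}\sigma_{k,p}$ evaluated at
$(L_1s,\dots,L_{k-1}s)$. It is continuous and does not depend on $L_k$.
By~\eqref{eq:free}, the compact set
\[
\mathcal S=\big\{\big(X^{k-1}_p(s)+\alpha_p(s)\,t_p\,v_k\big)_p:
s\in\T,\ |t_p|\le1\big\}
\]
lies in $\Omega$. Take $0<r\le\varepsilon/(4K)$ such that the closed
$r$-neighborhoods of $\mathcal S$ and of $\K(X^{k-1})$ lie in $\Omega$.

Consider small times first. By uniform continuity of $X^{k-1}$ and of the
$\alpha_p$, there is $\tau_0>0$, independent of $L_k$, with the following
property. For $\tau\le\tau_0$ and every $s$, the configuration $H_\tau X^k(s)$ is
within $r$ of the element of $\mathcal S$ given by $s$ and
$t_p=H_\tau[g_{k,p}(L_k\cdot)](s)$.

Now consider the remaining times. As $L_k\to\infty$, the bounded functions
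$\alpha_p\,g_{k,p}(L_k\cdot)$ tend weakly to zero, because $g_{k,p}$ has mean
zero. The translates of the heat kernel at time $\tau_0$ form a compact subset
of $L^1(\T)$. Hence $H_{\tau_0}(X^k-X^{k-1})\to0$ uniformly. Choose $L_k$ so that
its supremum norm is at most $r$. Since $H_\tau$ does not increase the supremum
norm, the same bound holds for all $\tau\in[\tau_0,\infty]$. This
proves~\eqref{eq:induct}.

Take $X=X^K$. It is even and Lipschitz, its values are values of $\Phi^K$, and
$|\bar X-\Phi^0|\le\varepsilon/4$. All three conclusions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:realize}]
We may assume that $\varepsilon<1$. Take $X$ from Lemma~\ref{le:loop}, applied
with $\varepsilon/2$. As $\K(X)$ is a compact subset of $\Omega$, there is
$0<r<\varepsilon/4$ such that every configuration within $r$ of $\K(X)$ has its
points at mutual distance at least $6r$. Let $\zeta$ be either $\delta_0$ or a
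smooth probability density supported in $\{|x|\le r\}$. Set
\[
\mu_{i,0}=\emp(X(s_i))*\zeta .
\]
These inputs are within $\varepsilon/2+r<\varepsilon$ of $\mu$.

Let $\bx_i(t)$ be the linear dynamics started from $X(s_i)$ and driven by the
same edges as the algorithm. On the event of Lemma~\ref{le:hydro}, the
hypotheses of Lemma~\ref{le:flat} hold on every edge at every time. By
induction, every plan used by the algorithm is unique, and
\[
\mu_i(t)=\emp(\bx_i(t))*\zeta\qquad\text{for all }i\text{ and }t.
\]
For large $t$, this measure is within $2r$ of $\emp(\bar X)$. Hence
$W_2(\mu_\infty,\nu)\le2r+\varepsilon/2<\varepsilon$ on an event whose
probability tends to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:char}]
By Proposition~\ref{prop:cons}, an attainable measure is within $2\varepsilon$ of
the closed set $\C(\mu)$ for every $\varepsilon>0$. If $d=1$, it is within
$2\varepsilon$ of $\mu$ itself. Conversely, $\mu$ is attained from identical
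inputs, and for $d\ge2$ Theorem~\ref{th:realize} gives all of $\C(\mu)$.
\end{proof}

\section{The relevance of the results in opinion dynamics}
\label{sec:opinion}

In~\cite{CB}, displacement interpolation is proposed as a model of belief
updating. It is preferred there to taking mixtures because it keeps beliefs
simple, and so cheap to remember. Point clouds are an instance: an individual
who remembers $N$ scenarios never needs more.

Corollary~\ref{co:samples} shows a cost of this economy. Suppose that each
individual observes $N$ outcomes of an isotropic random phenomenon with at least
two dimensions. Under symmetric pairwise mixing, the population converges to the
pooled sample, and a large population learns the true law. Under displacement
interpolation it learns the true mean, as in~\cite{GJ}, but it becomes nearly
certain that every outcome equals that mean. This overconfidence needs no
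influential agent and no bias in the data. By Proposition~\ref{prop:cons}, it
does not occur for one-dimensional beliefs.

Corollary~\ref{co:char} describes how far beliefs can be manipulated. On a long
cycle or line, with $d\ge2$, someone who can alter every initial belief by an
arbitrarily small amount can select any consensus below the common belief in the
convex order. No control over the order of the conversations is needed.

\section{Conclusion}
\label{sec:concl}

In dimension at least two, near agreement of the inputs does not keep the
output of a large PaWBar network near them. Isotropic sampling noise makes the
consensus collapse on every large balanced network. On cycles and lines, the
convex order is the only restriction on what small perturbations can produce.

Three questions remain open. Theorem~\ref{th:collapse} needs exact or
approximate rotational symmetry, and we do not know the limit for samples from a
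general law. We prove a polynomial rate of collapse only on the complete graph.
Finally, Theorem~\ref{th:realize} uses the slow diffusion along cycles and
lines, and we do not know whether all of $\C(\mu)$ is attainable on expanders or
on the complete graph.

\end{document}
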